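\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\le_{cx}}
\newcommand{\lcx}{\le_{lcx}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf\Large Convex ordering of multivariate skew-elliptical random vectors and the failure of dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract} For elliptical vectors with a common generator, one-dimensional projections decide the convex order. We show that skewness destroys this reduction. Take as generator any non-normal scale mixture of normals with finite mean. For every $k\ge1$ and $n\ge k+2$ there are two $n$-dimensional skew-elliptical vectors with this generator that are not ordered, although all their $k$-dimensional projections are. For a suitable generator and dimension, the gap exceeds any prescribed dilation. Among all density generators with finite mean and unbounded support, and in every dimension $n\ge3$, the convex and linear convex orders coincide on the skew-elliptical family only for the normal generator. For block skew-$t$ vectors and small changes of skewness, we obtain an asymptotically exact condition for the convex order, with an explicit constant that increases strictly with the dimension.

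\section{Introduction}

Stochastic orders give a precise meaning to the statement that one risk is larger, or more variable, than another. Accounts of the theory and of its uses in insurance, finance and reliability are given by M\"uller and Stoyan (2002), Denuit et al. (2005) and Shaked and Shanthikumar (2007). The basic Hessian order, in the sense of Arlotto and Scarsini (2009), is the convex order. On the line it can be checked with stop-loss transforms. For vectors there is no comparable test, so one would like to reduce the comparison to linear combinations of the components, or at least to projections of small dimension.

This reduction holds for normal vectors (Scarsini (1998), M\"uller (2001)) and for elliptical vectors with a common generator (Pan, Qiu and Hu (2016), Yin (2021), Jourdain and Pag\`es (2024)). Gu\'eant (2026) proved it for a centred normal law and a mixture of two centred normal laws. It fails for general distributions, see Pinelis (2025), and for suitably constructed spherical laws with different generators, see Gu\'eant (2026). Skewed families were treated by Amiri, Izadkhah and Jamalizadeh (2020), Amiri and Balakrishnan (2022) and Pu, Zhang and Yin (2023). Yin (2023) raised the problem of finding necessary and sufficient conditions in the skew-elliptical family. For the convex order, Theorems 3.2 and 3.4 of that paper require the scale matrix to increase in the positive semi-definite sense. The sufficient condition also asks for equal locations and equal skewness, while the necessary condition asks only for equal means. Theorem 3.10 there gives the same two conditions for the linear convex order. This leaves open what happens when the skewness changes, and whether the two orders then agree.

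We show that a change of skewness is a high-dimensional effect. All generators below have a density and a finite mean.
\begin{enumerate}
\item Let the generator be a non-normal scale mixture of normals, and take any strictly ordered pair with different skewness vectors. Append $m$ unskewed coordinates to both vectors. The order survives only if the new coordinates of the smaller vector are shrunk, and the largest admissible factor $\rho_m$ satisfies $1>\rho_1>\rho_2>\cdots>0$ (Theorem \ref{main}).
\item Hence, for these generators, $k$-dimensional projections do not decide the convex order in any dimension $n\ge k+2$ (Corollary \ref{cor}). No dilation independent of the generator and the dimension repairs this (Theorem \ref{dil}).
\item For $n\ge3$ and any generator with unbounded support, the convex and linear convex orders coincide on the family if and only if the generator is normal (Theorem \ref{lin}).
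\item For the skew-$t$ family with $\nu>1$ degrees of freedom, we find the exact asymptotics of $1-\rho_m$ as the change of skewness tends to zero and the increase of the scale matrix stays fixed (Theorem \ref{tt}).
\end{enumerate}
Thus, for skew-$t$ and all other non-normal scale mixtures, the gap in Yin's conditions cannot be closed by tests on projections of bounded dimension.

Section 2 collects the definitions and proves an inequality between consecutive dimensions, which is our main tool. Section 3 contains the four theorems. Section 4 lists what remains open.

\section{Preliminaries}

\subsection{Skew-elliptical distributions}

Let $(U_0,U_1,\dots,U_n)$ be a spherical random vector with a density and a finite mean. We call its law the \emph{generator}, and say that it is \emph{unbounded} if $U_1$ has unbounded support. Put
$$U=(U_1,\dots,U_n)^\top,\qquad c=\E|U_0|,\qquad W=|U_0|-c .$$
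The skew-elliptical vectors of Branco and Dey (2001) and Azzalini and Capitanio (2003) have the form $\mu+\delta|U_0|+\Sigma^{1/2}U$, where $\mu,\delta\in\R^n$ and $\Sigma$ is positive definite. In Yin (2023) the skewness vector $\delta$ is written $\delta_w$, and the scale matrix is $\Omega=\Sigma+\delta\delta^\top$. The orders studied here force equal means, so we centre all vectors. We write $X\sim SE_n^0(\Sigma,\delta)$ if
$$X=\delta W+\Sigma^{1/2}U.$$
Then $a^\top X\eqd (a^\top\delta)W+(a^\top\Sigma a)^{1/2}U_1$ for $a\in\R^n$. We also set
$$h_X(a)=\big(a^\top\Sigma a+(a^\top\delta)_+^2\big)^{1/2}.$$
Vectors that are compared always have the same generator.

The generator is a \emph{scale mixture} if $U_i=SN_i$, where the $N_i$ are independent standard normal variables and $S>0$ is independent of them, with $\E S<\infty$. By Schoenberg (1938), these are the generators that extend consistently to all dimensions. Such a generator is normal exactly when $S$ is constant. Up to scale, $S=1/\chi_\nu$ with $\nu>1$ gives the skew-$t$ family.

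\subsection{Stochastic orderings}

For integrable vectors, $X\cx Y$ means that $\E f(X)\le\E f(Y)$ for all convex $f$. It suffices to test maxima of finitely many affine functions, so the order is preserved under $L^1$ limits. On the line, for equal means, it suffices to test the functions $(x-t)_+$.

{\bf Definition 2.1.} For vectors in $\R^n$, we write $X\le_k Y$ if $PX\cx PY$ for every $k\times n$ matrix $P$. The order $\le_1$ is the linear convex order $\lcx$.

We need three preparatory lemmas.

\begin{lemma}\label{sym}
If $\sigma>2|b|$, then $(\sigma-2|b|)U_1\cx bW+\sigma U_1$.
\end{lemma}
\begin{proof}
Let $\tilde U_0$ be an independent copy of $U_0$, and $\epsilon$ an independent random sign. By Jensen's inequality,
$$\pm W\cx |U_0|-|\tilde U_0|\eqd\epsilon|U_0|-\epsilon|\tilde U_0|\cx2U_1 .$$
With $\gamma=\sigma-2|b|$, we have the convex combination
$$\gamma U_1=\frac\gamma\sigma\,(bW+\sigma U_1)+\frac{2|b|}\sigma\Big(-\frac{\gamma\operatorname{sgn}b}{2}\,W\Big).$$
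So $\E\phi(\gamma U_1)\le\frac\gamma\sigma\E\phi(bW+\sigma U_1)+\frac{2|b|}{\sigma}\E\phi(\gamma U_1)$ for every Lipschitz convex $\phi$. Rearranging gives the claim.
\end{proof}

\begin{lemma}\label{tail}
Let the generator be unbounded, and let $X,Y$ be centred skew-elliptical vectors with $X\lcx Y$. Then $h_X\le h_Y$.
\end{lemma}
\begin{proof}
If $\zeta$ is integrable and unbounded above, $\lambda>1$ and $b_1,b_2\in\R$, then
\begin{equation}\label{far}
\E(\lambda\zeta+b_1-t)_+>\E(\zeta+b_2-t)_+\quad\text{for all large }t.
\end{equation}
Fix $a\ne0$. Up to additive constants, $a^\top X$ and $a^\top Y$ are distributed as $\xi=b|U_0|+\sigma U_1$ and $\tilde\xi=\tilde b|U_0|+\tilde\sigma U_1$, with $\sigma,\tilde\sigma>0$. Since $|\xi|\eqd(b^2+\sigma^2)^{1/2}|U_1|$, the test functions $(|x|-t)_+$ and \eqref{far} give $b^2+\sigma^2\le\tilde b^2+\tilde\sigma^2$. This settles the case $\tilde b\ge0$.

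Let $\tilde b<0$, and suppose that $h_X(a)>h_Y(a)=\tilde\sigma$. If $b\ge0$, then $\xi\ge bU_0+\sigma U_1\eqd h_X(a)U_1$, while $\tilde\xi\le\tilde\sigma U_1$. If $b<0$, then $\sigma>\tilde\sigma$, hence $|b|\le|\tilde b|$ and $\xi\ge(\sigma/\tilde\sigma)\tilde\xi$. In both cases \eqref{far} contradicts $a^\top X\cx a^\top Y$.
\end{proof}

The second half of the next proof is a characterization of the normal law by a conditional moment, of the kind established by Bryc (1988).

\begin{lemma}\label{rigid}
Let $X\sim SE_d^0(\Sigma^x,\delta^x)$ and $Y\sim SE_d^0(\Sigma^y,\delta^y)$ be built from $U_0,\dots,U_d$, and let $V=U_{d+1}$. If $\delta^x\ne\delta^y$ and $(X,V)\lcx(Y,V)$, then the generator is normal.
\end{lemma}
\begin{proof}
The function $\theta\mapsto\E(V+\theta^\top Y-t)_+-\E(V+\theta^\top X-t)_+$ is nonnegative and vanishes at $0$. So its gradient there, which is $(\delta^y-\delta^x)\E[W1_{\{V>t\}}]$, is zero for all $t$. Thus $\E(|U_0|\mid V)=c$.

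Let $g(u^2+v^2)$ be the density of $(U_0,V)$, let $p$ be the density of $V$, and put $\bar G(s)=\int_s^\infty g$. The last identity says that $\bar G(v^2)=c\,p(v)$ almost everywhere. Therefore, for almost all $x$,
$$\int_x^\infty vp(v)\,dv=\frac12\int_\R\bar G(x^2+y^2)\,dy=\frac c2\iint_{\R^2} g(x^2+y^2+u^2)\,du\,dy=\frac{\pi c}2\,\bar G(x^2).$$
The right side equals $\pi c^2p(x)/2$. Differentiating shows that $p$ is a normal density, and a spherical law is determined by one marginal.
\end{proof}

\subsection{An inequality for $\E f(Y)-\E f(X)$}

Spherical radii in consecutive dimensions differ by an independent beta factor; see Fang, Kotz and Ng (1990). Gu\'eant (2026) uses such a factor to analyse spherical pairs. Here it shows that a test function which almost gives equality continues to do so when some of its variables are scaled down, provided that the order holds with one more coordinate.

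\begin{lemma}\label{key}
Let $X,Y\in\R^d$ and $V_{m+1}\in\R^{m+1}\setminus\{0\}$ be integrable, with $V_{m+1}$ spherical conditionally on $(X,Y)$. Let $V_m$ consist of its first $m\ge1$ coordinates. Assume that $(X,\rho V_{m+1})\cx(Y,V_{m+1})$ for some $\rho\ge0$. For a Lipschitz convex function $f(x,v)=G(x,|v|)$ on $\R^d\times\R^m$, put
$$L(s)=\E f(Y,sV_m)-\E f(X,s\rho V_m),\qquad 0\le s\le1 .$$
Then $L\ge0$ and
\begin{equation}\label{keyeq}
\int_0^1s^mL(s)\,ds\le L(1).
\end{equation}
\end{lemma}
\begin{proof}
The function $G$ is convex and nondecreasing in its last argument. So $G(x,t|v|)$ is convex on $\R^d\times\R^{m+1}$, and
$$\Lambda(t):=\E G(Y,t|V_{m+1}|)-\E G(X,t\rho|V_{m+1}|)\ge0 .$$
The ratio $|V_m|/|V_{m+1}|$ is independent of $(X,Y,|V_{m+1}|)$ and has density $b_mt^{m-1}(1-t^2)^{-1/2}$ on $(0,1)$. Hence
$$s^mL(s)=b_m\int_0^s\Lambda(t)\,t^{m-1}\frac{s}{\sqrt{s^2-t^2}}\,dt .$$
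Now integrate over $s$ and use $\int_t^1s(s^2-t^2)^{-1/2}ds=(1-t^2)^{1/2}\le(1-t^2)^{-1/2}$.
\end{proof}

\section{Main results}

\subsection{Convex orderings}

In this subsection the generator is a scale mixture. Let $X\sim SE_d^0(\Sigma^x,\delta^x)$ and $Y\sim SE_d^0(\Sigma^y,\delta^y)$ be built from $U_0,\dots,U_d$, with $X\cx Y$. Put $V_m=(U_{d+1},\dots,U_{d+m})^\top$. For $\rho>0$, both $(X,\rho V_m)$ and $(Y,V_m)$ are skew-elliptical vectors in $\R^{d+m}$. Define
\begin{equation}\label{rho}
\rho_m=\max\{\rho\ge0:\ (X,\rho V_m)\cx(Y,V_m)\}.
\end{equation}
By Jensen's inequality and the symmetry of $V_m$, the set in \eqref{rho} is the interval $[0,\rho_m]$. Taking marginals gives $1\ge\rho_1\ge\rho_2\ge\cdots$.

If $P$ is a $k\times m$ matrix, then $PV_m$ and $(PP^\top)^{1/2}V_k$ have the same conditional law given $(X,Y)$. Therefore
\begin{equation}\label{proj}
(X,\rho V_k)\cx(Y,V_k)\ \Longrightarrow\ (X,\rho V_m)\le_k(Y,V_m)\quad\text{for every }m .
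\end{equation}

\begin{theorem}\label{main}
Let the generator be a scale mixture, and suppose that $\lambda X\cx Y$ for some $\lambda>1$.\\
(a) If $S$ is constant or $\delta^x=\delta^y$, then $\rho_m=1$ for all $m$.\\
(b) In every other case, $1>\rho_1>\rho_2>\cdots>0$.
\end{theorem}
\begin{proof}
(a) If $S$ is constant, then $V_m$ is independent of $(X,Y)$ and the claim is immediate. If $\delta^x=\delta^y$, then Lemma \ref{tail} shows that $\Sigma^y-\Sigma^x$ is positive semi-definite. Conditionally on $(S,U_0,V_m)$, we are then comparing two ordered normal laws.

(b) Lemma \ref{rigid} gives $\rho_1<1$. It remains to rule out $\rho_{m+1}=\rho_m$, since a strictly decreasing nonnegative sequence is positive. Suppose that $\rho:=\rho_m=\rho_{m+1}$, and write $V=V_m$.

Fix $\bar r\in(\rho,1)$ and numbers $r_j\in(\rho,\bar r)$ with $r_j\to\rho$. For each $j$, some Lipschitz convex function $f_j$ violates $(X,r_jV)\cx(Y,V)$. Average it over orthogonal transformations of $v$, subtract an affine function of $x$, and rescale. We may then assume that $f_j(x,v)$ depends on $v$ only through $|v|$, and that
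\begin{equation}\label{norm}
f_j\ge0,\qquad f_j(0,0)=0,\qquad \E f_j(Y,V)<\E f_j(X,r_jV)=1 .
\end{equation}
The $f_j$ may concentrate far in the tails and so tend to zero locally. We obtain compactness by integrating out $S$ first.

\emph{Step 1: a limit function.} Write $X=SZ^x+b^x$, $Y=SZ^y+b^y$ and $V=SM$. Here $Z^x,Z^y$ are skew-normal, $M$ is standard normal, $b^x=-c\delta^x$ and $b^y=-c\delta^y$. Define the nonnegative convex functions
$$F_j(z,v,b)=\E f_j(Sz+b,Sv),\qquad (z,v,b)\in\R^d\times\R^m\times\R^d .$$
A convex function is at most its average over a ball centred at the given point. The densities of $(Z^y,M)$, $X$ and $Y$ are locally bounded away from zero. Moreover,
$$\E F_j(Z^y,M,b^y)=\E f_j(Y,V)\le1,\qquad \E f_j(Y,0)\le1 .$$
So $F_j(\cdot,\cdot,b^y)$ and $f_j(\cdot,0)=F_j(0,0,\cdot)$ are locally bounded, uniformly in $j$. Fix $\beta$ with $1<\beta<\min(\lambda,1/\bar r)$. By convexity,
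\begin{equation}\label{shift}
F_j(z,v,b)\le F_j(\beta z,\beta v,b^y)+f_j\Big(\frac{\beta b-b^y}{\beta-1},\,0\Big).
\end{equation}
Hence the $F_j$ are locally uniformly bounded. Along a subsequence they converge locally uniformly to a convex function $F\ge0$ with $F(0)=0$. By Fatou's lemma,
\begin{equation}\label{fatou}
\E F(Z^y,M,b^y)\le1 .
\end{equation}

\emph{Step 2: no mass is lost on the side of $X$.} A skew-normal vector with parameters $(\Sigma,\delta)$ has density proportional to $\int_0^\infty e^{-Q(z,u)/2}du$, where
$$Q(z,u)=u^2+(z-\delta u)^\top\Sigma^{-1}(z-\delta u).$$
Its log-density is therefore $-q(z)/2+O(1+|z|)$, where $q(z)=\min_{u\ge0}Q(z,u)$. The function $q$ is convex and at least a positive multiple of $|z|^2$. The Legendre transform of $q/2$ is $h^2/2$, with $h$ as in Section 2.1. Lemma \ref{tail} gives $\lambda h_X\le h_Y$, so $q_X\ge\lambda^2q_Y$.

By the choice of $\beta$, the density of $(\beta Z^x,\beta\bar rM)$ divided by that of $(Z^y,M)$ tends to zero at infinity. Together with \eqref{norm} and \eqref{shift}, this shows that
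$$\lim_{K\to\infty}\sup_j\E\big[F_j(Z^x,\bar rM,b^x)1_{\{|(Z^x,M)|>K\}}\big]=0 .$$
Since $F_j$ is nondecreasing in $|v|$, we obtain
$$u_j(r):=\E f_j(X,rV)\longrightarrow u(r):=\E F(Z^x,rM,b^x)$$
uniformly on $[0,\bar r]$. In particular $u$ is continuous, and $u(\rho)=1$.

\emph{Step 3: use of the extra coordinate.} As $\rho=\rho_{m+1}$, Lemma \ref{key} applies to $f_j$. Denote the resulting function by $L_j$. By \eqref{norm}, $L_j(1)\le1-u_j(\rho)\to0$. On the other hand,
$$\E f_j(Y,sV)\ge\E f_j(Y,0)\ge\E f_j(\lambda X,0)\ge\lambda u_j(0),$$
so $L_j(s)\ge(\lambda u_j(0)-u_j(s\rho))_+$. Passing to the limit in \eqref{keyeq} gives $u(s\rho)\ge\lambda u(0)$ for $0<s\le1$. Letting $s\to0$, we find that $u(0)=0$.

\emph{Step 4: the contradiction.} From $u(0)=0$ we get $F(z,0,b^x)=0$ for all $z$. We also have $\E f_j(X,0)\to0$. Averaging over balls as in Step 1 gives $f_j(\cdot,0)\to0$ pointwise, that is, $F(0,0,b)=0$ for all $b$. A finite convex function which is constant on a line is constant on every parallel line. Hence $F(z,v,b)=\phi(v)$ for a convex $\phi$ with $\phi(0)=0$. By \eqref{fatou},
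$$1=u(\rho)=\E\phi(\rho M)\le\rho\,\E\phi(M)\le\rho<1,$$
which is impossible.
\end{proof}

\begin{corollary}\label{cor}
Let the generator be a non-normal scale mixture, and let $k\ge1$ and $n\ge k+2$. There are centred skew-elliptical vectors in $\R^n$ that are ordered for $\le_k$ but not for $\cx$. The smaller one can be taken elliptical.
\end{corollary}
\begin{proof}
Take $d=1$, $X=U_1$ and $Y=W+4U_1$. Then $2X\cx Y$ by Lemma \ref{sym}. By \eqref{proj}, $(X,\rho_kV_{n-1})\le_k(Y,V_{n-1})$. The convex order fails because $\rho_k>\rho_{n-1}$.
\end{proof}

\begin{remark}
The increasing convex order coincides with $\cx$ for vectors with equal means, so it also fails for these pairs.
\end{remark}

The next result shows that the failure can be arbitrarily large, already for contaminated normal generators.

\begin{theorem}\label{dil}
For every $k\ge1$ and $C\ge1$ there are a mixing variable $S$ with two values, a dimension $n$, and centred skew-elliptical vectors $X,Y$ in $\R^n$ such that $X\le_kY$ but $X\not\cx CY$.
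\end{theorem}
\begin{proof}
Put $s=100C^2$. Let $S=s$ with probability $p$, and $S=1$ otherwise. As $p\to0$, $c$ decreases to $\E|N_0|=\sqrt{2/\pi}$, so we may assume that $1/2<c\le1$. We first show that, for small $p$,
\begin{equation}\label{degen}
(0,V_k/2)\cx(W,V_k).
\end{equation}
It suffices to test convex $f$ with $f\ge f(0)=0$. Put $g=f(0,\cdot)$ and $V_k=SM$. For small $p$, the law of $W$ given $S=1$ dominates a measure of mass $3/4$ and barycentre $0$. The law of $W$ given $S=s$ dominates $\gamma$ times the uniform law on $[-1/2,1/2]$, where $\gamma>0$ does not depend on $p$. By Jensen's inequality,
$$\E f(W,V_k)\ge\tfrac34(1-p)\E g(M)+p\gamma\,\E g(sM).$$
Let $\varphi_a$ be the density of $aM$. Outside a ball, $\varphi_{s/2}\le\gamma\varphi_s$. So $p\varphi_{s/2}\le\frac18\varphi_1+p\gamma\varphi_s$ everywhere when $p$ is small. Also $\E g(M/2)\le\frac12\E g(M)$. Thus
$$\E g(V_k/2)\le\tfrac58\E g(M)+p\gamma\,\E g(sM),$$
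and \eqref{degen} follows. We now fix $p$.

For $\sigma>0$ put $Y_1=W+\sigma U_1$. The density of $Y_1$ is at least a positive multiple of that of $\sigma U_1/2$. Testing convex functions with $f\ge f(0)=0$, we get $2\tilde\sigma U_1\cx Y_1$ for some $\tilde\sigma\in(0,\sigma)$. By Jensen's inequality and \eqref{degen}, both $(2\tilde\sigma U_1,0)$ and $(0,V_k/2)$ are dominated by $(Y_1,V_k)$. So is their average. By \eqref{proj},
$$X:=(\tilde\sigma U_1,V_m/4)\le_k(Y_1,V_m)=:Y\quad\text{for every }m .$$

Finally, put $\theta=s/(8C)-1\ge11C$ and $f(x,v)=(|v|/\sqrt m-\theta x-s/8)_+$. Let $m\to\infty$ and $\sigma\to0$. Since $|V_m|/\sqrt m\to S$ in $L^1$, we have $\E f(X)\to ps/8$. Since $C\theta c\le s/8-C$,
$$\lim\E f(CY)\le\E\big(CS(1-\theta|N_0|)-C\big)_+\le pCs\,\E(1-\theta|N_0|)_+\le\frac{pCs}{2\theta}<\frac{ps}8 .$$
So $X\not\cx CY$ for large $m$ and small $\sigma$.
\end{proof}

\subsection{Linear orderings}

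For $k=1$ the mixture assumption can be removed. The substance of the following theorem is the ``only if'' part. The short converse is included to complete the characterization. It uses interpolation as in Houdr\'e, P\'erez-Abreu and Surgailis (1998) and M\"uller (2001), together with the integration by parts of Stein (1986).

\begin{theorem}\label{lin}
Let $n\ge3$, and let the generator be unbounded. The orders $\lcx$ and $\cx$ coincide on the $n$-dimensional skew-elliptical family if and only if the generator is normal.
\end{theorem}
\begin{proof}
\emph{Only if.} Assume that the generator is not normal, and put
$$Y=(W+4U_1,U_2,\dots,U_n)^\top .$$
If $a$ is a unit vector with first coordinate $p$, then $a^\top Y\eqd\xi_p:=pW+(1+15p^2)^{1/2}U_1$. Let $\gamma(p)$ be the largest $r$ with $rU_1\cx\xi_p$, and let $\rho=\inf_{|p|\le1}\gamma(p)$. The function $\gamma$ is even, because $-\xi_p\eqd\xi_{-p}$. By Lemma \ref{sym},
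\begin{equation}\label{gam}
\gamma(p)\ge(1+15p^2)^{1/2}-2|p| .
\end{equation}
Thus $\rho>0$ and $\rho U\lcx Y$. Lemma \ref{rigid} shows that $\rho<1$. We suppose that $\rho U\cx Y$ and derive a contradiction.

Call $p\in[0,1]$ \emph{critical} if $\gamma(p_j)\to\rho$ for some sequence $p_j\to p$. The critical points form a nonempty compact set. Let $p^*$ be the largest one. By \eqref{gam}, $0<p^*<1$. Put $\Pi(r,t)=\E(rU_1-t)_+$. There are $p_j$, $r_j>\rho$ and $t_j$ with $|p_j|\to p^*$, $r_j\to\rho$ and
\begin{equation}\label{viol}
\E(\xi_{p_j}-t_j)_+<\Pi(r_j,t_j).
\end{equation}
Changing the signs of both $p_j$ and $t_j$ if necessary, we may assume that $t_j\ge0$.

Fix $\bar r\in(\rho,1)$. We claim that there is a constant $C$ such that
\begin{equation}\label{doub}
\Pi(\bar r,t)\le C\,\E(\xi_p-t)_+\qquad(t\ge0,\ |p|\le1).
\end{equation}
Write $(U_0,U_1)=R(\sin\vartheta,\cos\vartheta)$, with $\vartheta$ uniform on $(-\pi,\pi)$ and independent of $R$. Choose a small $\epsilon>0$ with $\cos\epsilon-\sin\epsilon>\bar r$. When $|\vartheta|\le\epsilon$, we have $\xi_p\ge R(\cos\epsilon-\sin\epsilon)-c$. Hence, for $t$ larger than some $t_0$,
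$$\E(\xi_p-t)_+\ge\frac\epsilon\pi\,\E(\bar rR-t)_+\ge\frac\epsilon\pi\,\Pi(\bar r,t).$$
For $0\le t\le t_0$, use $\E(\xi_p-t)_+\ge\Pi(\rho,t_0)>0$ and $\Pi(\bar r,t)\le\Pi(\bar r,0)$. This proves \eqref{doub}.

The functions $\psi_j(r)=\Pi(r,t_j)/\Pi(r_j,t_j)$ are convex and nondecreasing on $[0,\infty)$. They satisfy $\psi_j(r_j)=1$ and, by \eqref{viol} and \eqref{doub}, $\psi_j(\bar r)\le C$. For large $j$ and $r\le r_j$, convexity gives
$$\psi_j(r)\ge1-C\,\frac{r_j-r}{\bar r-r_j}.$$
So $\psi_j(\rho)\to1$, and there is $s_0\in(0,1)$ with $\psi_j(s_0\rho)\ge1/2$ for all large $j$.

Apply Lemma \ref{key} with $d=m=1$ to the first three coordinates of $\rho U$ and $Y$, and to
$$f_j(x,v)=\tfrac12\sum_\pm\big(p_jx\pm(1-p_j^2)^{1/2}v-t_j\big)_+ .$$
With $\ell=(p_j^2+s^2(1-p_j^2))^{1/2}\in[s,1]$, we have
$$L_j(s)=\E(\ell\,\xi_{p_j/\ell}-t_j)_+-\Pi(\ell\rho,t_j).$$
By \eqref{viol}, $L_j(1)/\Pi(r_j,t_j)\le1-\psi_j(\rho)\to0$.

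Now fix $s_1\in(s_0,1)$. For $s\in[s_0,s_1]$ and large $j$, the numbers $|p_j|/\ell$ lie in a fixed compact subset of $(p^*,1]$. On this set $\gamma\ge\lambda\rho$ for some $\lambda>1$. As $t_j\ge0$,
$$L_j(s)\ge\Pi(\lambda\ell\rho,t_j)-\Pi(\ell\rho,t_j)\ge(\lambda-1)\Pi(\ell\rho,t_j)\ge\frac{\lambda-1}2\,\Pi(r_j,t_j).$$
For large $j$ this contradicts \eqref{keyeq}.

\emph{If.} Let $U_i=N_i$, let $X\lcx Y$, and put $D=\Sigma^y-\Sigma^x$. Lemma \ref{tail} gives
$$(a^\top\delta^x)_+^2\le a^\top Da+(a^\top\delta^y)_+^2\qquad(a\in\R^n).$$
Choosing the sign of $a$ shows that $D$ is positive semi-definite. The right side is then the squared support function of the compact convex set $\{r\delta^y+D^{1/2}w:\ r\ge0,\ r^2+|w|^2\le1\}$, so this set contains $\delta^x$. Thus $\delta^x=r\delta^y+\sqrt{1-r^2}\,b$, where $r\in[0,1]$ and $D-bb^\top$ is positive semi-definite. It suffices to prove that
\begin{equation}\label{plane}
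(rW,\sqrt{1-r^2}\,W)\cx(W,N_1).
\end{equation}
Indeed, \eqref{plane} gives $\delta^xW\cx\delta^yW+bN_1$, and adding independent normal vectors gives $X\cx Y$.

By continuity we may assume that $0<r<1$. Put
$$p_t=e^{-t}\big(0,(1-r^2)^{-1/2}\big)^\top,\qquad q_t=e^{t}\big(r,-r^2(1-r^2)^{-1/2}\big)^\top .$$
The path $Z_t=(p_t+q_t)W+(1-e^{-2t})^{1/2}p_0N_1$, $0\le t\le\log(1/r)$, joins the two sides of \eqref{plane}. We have $\E[W\phi(W)]=\E[\tau\phi'(W)]$ for smooth $\phi$ with bounded derivative, where $\tau=1-c\,\mathcal M(|N_0|)$ and $\mathcal M$ is the Mills ratio. Since $\mathcal M$ decreases from $1/c$ to $0$, we have $0\le\tau\le1$. For convex $f$ with bounded continuous Hessian $H_f$, it follows that
$$\frac d{dt}\E f(Z_t)=\E\big[\tau\,q_t^\top H_f(Z_t)q_t+(1-\tau)\,p_t^\top H_f(Z_t)p_t\big]\ge0 .$$
This proves \eqref{plane}.
\end{proof}

\subsection{The skew-$t$ family}

For Student's generator, the thresholds \eqref{rho} can be computed to leading order. The interpolation below is again that of M\"uller (2001) and Yin (2023), but its derivative is no longer nonnegative term by term.

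\begin{theorem}\label{tt}
Let the generator be Student's with $\nu>1$ degrees of freedom. Fix $d,m\ge1$, $\delta\in\R^d$ and positive definite $d\times d$ matrices $\Sigma$ and $D$. Let $X\sim SE_d^0(\Sigma,\delta)$ and $Y\sim SE_d^0(\Sigma+D,\delta+\eta)$. Then $X\cx Y$ for all small $\eta$, and
$$1-\rho_m=(\kappa_{\nu,m}+o(1))\,\eta^\top D^{-1}\eta\qquad(\eta\to0),$$
where
$$\kappa_{\nu,m}=\frac{\Gamma\big(\frac{\nu+m-1}2\big)^2}{\pi(\nu-1)\,\Gamma\big(\frac{\nu+m}2\big)\,\Gamma\big(\frac{\nu+m-2}2\big)} .$$
\end{theorem}
\begin{proof}
The statement does not depend on the scale of the generator, so we take $S=1/\chi_\nu$. Write $\kappa=\kappa_{\nu,m}$ and $Q=\eta^\top D^{-1}\eta$.

\emph{Step 1: polar form.} Put $r=|V_m|$ and $w=(1+r^2)^{1/2}$. The density of $r$ is $p(r)\propto r^{m-1}w^{-\nu-m}$. Moreover,
$$(|U_0|,U_1,\dots,U_d)=wT,$$
where $T=(T_0,\dots,T_d)$ is independent of $r$ and has density proportional to $(1+|y|^2)^{-(\nu+m+d+1)/2}$ on $\{y_0>0\}$. With $a=\E T_0$ and $\sigma^2=\E T_0^2=1/(\nu+m-2)$, direct computation gives
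\begin{equation}\label{kap}
\kappa=\frac{a^2}{2(\nu-1)\sigma^2},\qquad W=w(T_0-a)+a(w-\E w),
\end{equation}
and
\begin{equation}\label{wp}
-(w^2p)'=\Big((\nu-1)r-\frac{m-1}r\Big)p\le(\nu-1)rp .
\end{equation}
Define $\tau$ by $\tau(r)p(r)=\int_r^\infty(w-\E w)p$. Then
\begin{equation}\label{tau}
0\le\tau\le w^2/(\nu-1).
\end{equation}
The lower bound holds because $w$ is increasing. For the upper bound, let $\Delta=w^2p/(\nu-1)-\tau p$. Then $\Delta(0)\ge0$ and $\Delta(\infty)=0$. Also
$$\Delta'/p=\frac{m-1}{(\nu-1)r}+w-r-\E w$$
is decreasing, so $\Delta$ is unimodal. Hence $\Delta\ge0$.

\emph{Step 2: integration by parts in $T$.} Let $K=(1+|T|^2)/(\nu+m+d-1)$, and let $\phi$ be bounded and smooth with bounded gradient. For $i\ge1$ we have $\E[T_i\phi(T)]=\E[K\partial_i\phi(T)]$, and in the same way $\E K=\E T_1^2=\sigma^2$.

Fix $\beta>0$. Define $\omega=1$ on $\{|T|>R_0\}$, and let $\omega$ be a constant multiple of $K$ on $\{|T|\le R_0\}$, chosen so that $\E\omega=1$. For large $R_0$ we have
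\begin{equation}\label{om}
\omega\le(1+\beta)K/\sigma^2,
\end{equation}
and $\omega$ is bounded above and away from zero. From now on, constants may depend on $\beta$ and the fixed parameters, but not on $\eta$ or on the test function. We claim that
\begin{equation}\label{poin}
|\E[(T_0-a)\phi(T)]|\le C\,\E[K|\nabla\phi(T)|],\qquad|\E[(1-\omega)\phi(T)]|\le C\,\E|\nabla\phi(T)| .
\end{equation}
Write $T=|T|\Theta$, where $\Theta$ is uniform on a hemisphere and independent of $|T|$. Let $q$ be the density of $|T|$. If $\E\psi(|T|)=0$, then
$$\E[\psi(|T|)\phi(T)]=\E[\tau_\psi(|T|)\,\Theta^\top\nabla\phi(T)],\qquad\tau_\psi(s)=\frac1{q(s)}\int_s^\infty\psi q .$$
The kernel $\tau_\psi$ is bounded for $\psi=1-\omega$, which gives the second inequality. It is $O(1+s^2)$ for $\psi(s)=s-\E|T|$. For the first inequality, write
$$T_0-a=(|T|-\E|T|)\,\E\Theta_0+|T|(\Theta_0-\E\Theta_0),$$
and treat the last term with the $L^1$ Poincar\'e inequality on the hemisphere.

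\emph{Step 3: sufficiency.} Put $\epsilon=(1+2\beta)\kappa Q$. We show that $(X,(1-\epsilon)V_m)\cx(Y,V_m)$ for small $\eta$.

It suffices to test smooth convex $f$ with bounded gradient and with Hessian $O(1/(1+|z|))$. Indeed, a maximum of affine functions $\ell_i$ is the $L^1$ limit, as $\alpha\downarrow0$, of the functions $s\log\sum_ie^{\ell_i(z)/s}$ with $s=\alpha(1+|z|^2)^{1/2}$, and these have the stated properties. We may also assume that $f(x,v)$ depends on $v$ only through $|v|$. The decay of the Hessian makes all expectations below finite.

For $0\le t\le1$, let $X_t=(\delta+t\eta)W+(\Sigma+tD)^{1/2}U$ and $\rho(t)=1-\epsilon+t\epsilon$. Fix $t$, and put $G(x,r)=f(x,\rho(t)re_1)$. Then $G$ is convex, $G_r\ge0$ for $r\ge0$, and $G_r(x,0)=0$. Note that $X_t=wBT-c(\delta+t\eta)$ for a matrix $B$ that is bounded uniformly in $t$ and in small $\eta$. Evaluating the derivatives of $G$ at $(X_t,r)$, set
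$$\mathcal A=\E[w^2K\tr(DG_{xx})],\qquad\mathcal B=\E[w^2\omega\,G_{rr}] .$$
Differentiation and the first identity of Step 2 give
\begin{equation}\label{der}
\frac d{dt}\E f(X_t,\rho(t)V_m)\ge\E[W\eta^\top G_x]+\tfrac12\mathcal A+\epsilon\,\E[rG_r].
\end{equation}
By convexity,
\begin{equation}\label{cs}
(\eta^\top G_{xr})^2\le Q\tr(DG_{xx})G_{rr},\qquad|G_{xr}|^2\le C\tr(DG_{xx})G_{rr}.
\end{equation}

Consider the first term of \eqref{der}. Use \eqref{kap} and \eqref{poin} conditionally on $r$, and then integrate by parts in $r$ for fixed $T$. This gives
\begin{align*}
\E[W\eta^\top G_x]&=a\,\E[(w-\E w)\,\omega\,\eta^\top G_x]+O(|\eta|\mathcal A)\\
&=a\,\E\Big[\tau\omega\Big(\eta^\top G_{xr}+\frac rw\,\eta^\top G_{xx}BT\Big)\Big]+O(|\eta|\mathcal A).
\end{align*}
By \eqref{tau}, the part containing $G_{xx}$ is also $O(|\eta|\mathcal A)$. For the part containing $G_{xr}$, combine the Cauchy--Schwarz inequality with \eqref{kap}, \eqref{tau}, \eqref{om} and \eqref{cs}. We obtain
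$$\E[W\eta^\top G_x]\ge-\Big(\frac{2(1+\beta)\kappa Q}{\nu-1}\Big)^{1/2}\sqrt{\mathcal{AB}}-C|\eta|\mathcal A .$$

For the last term of \eqref{der}, use \eqref{poin}, then \eqref{wp} and $G_r\ge0$, and then \eqref{cs}:
\begin{align*}
\E[rG_r]&\ge\E[r\omega G_r]-C\,\E[w^2|G_{xr}|]\\
&\ge\frac1{\nu-1}\E\Big[w^2\omega\Big(G_{rr}+\frac rw\,(BT)^\top G_{xr}\Big)\Big]-C\,\E[w^2|G_{xr}|]\\
&\ge\frac{\mathcal B}{\nu-1}-C\sqrt{\mathcal{AB}} .
\end{align*}
The derivative in \eqref{der} is therefore at least
$$\Big(\frac12-C|\eta|\Big)\mathcal A+\frac{\epsilon}{\nu-1}\,\mathcal B-\Big[\Big(\frac{2(1+\beta)\kappa Q}{\nu-1}\Big)^{1/2}+C\epsilon\Big]\sqrt{\mathcal{AB}} .$$
Since $\epsilon=(1+2\beta)\kappa Q$, this quadratic form in $(\sqrt{\mathcal A},\sqrt{\mathcal B})$ is nonnegative for small $\eta$. As $\beta$ was arbitrary, $1-\rho_m\le(\kappa+o(1))Q$.

\emph{Step 4: necessity.} Write $X=SZ^x-c\delta$, $Y=SZ^y-c(\delta+\eta)$ and $|V_m|=S\chi_m$. Test the order at $\rho=\rho_m$ with $(|v|+\theta^\top x-t)_+$, and let $t\to\infty$. The function $s^\nu\mathbb P(S>s)$ is bounded and has a positive limit, so dominated convergence gives
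\begin{equation}\label{mom}
\E(\rho_m\chi_m+\theta^\top Z^x)_+^\nu\le\E(\chi_m+\theta^\top Z^y)_+^\nu\qquad(\theta\in\R^d).
\end{equation}
Let $\mu_j=\E\chi_m^j=2^{j/2}\Gamma(\frac{m+j}2)/\Gamma(\frac m2)$ and $c_0=\sqrt{2/\pi}$. Since $\nu>1$ and $\chi_m$ has a bounded density, $b\mapsto\E(\chi_m+b)_+^\nu$ is twice continuously differentiable. Its first two derivatives at $0$ are $\nu\mu_{\nu-1}$ and $\nu(\nu-1)\mu_{\nu-2}$. Also $\E Z^y-\E Z^x=c_0\eta$, and the second moment matrices of $Z^y$ and $Z^x$ differ by $D+O(|\eta|)$. By Step 3, $1-\rho_m=O(|\eta|^2)$. For $\theta=O(|\eta|)$, expansion of \eqref{mom} thus yields
$$(1-\rho_m)\mu_\nu+c_0\mu_{\nu-1}\theta^\top\eta+\frac{\nu-1}2\,\mu_{\nu-2}\,\theta^\top D\theta\ge-o(|\eta|^2).$$
Choose $\theta=-c_0\mu_{\nu-1}D^{-1}\eta/((\nu-1)\mu_{\nu-2})$. Then
$$1-\rho_m\ge\Big(\frac{c_0^2\mu_{\nu-1}^2}{2(\nu-1)\mu_\nu\mu_{\nu-2}}+o(1)\Big)Q=(\kappa+o(1))Q ,$$
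which completes the proof.
\end{proof}

\begin{remark}
The trigamma function is decreasing, so $\kappa_{\nu,m}$ increases strictly with $m$. Its limit is $1/(\pi(\nu-1))$. For $\nu=3$ we have $\kappa_{3,1}=1/8$ and $\kappa_{3,2}=4/(3\pi^2)\approx0.135$. Put $\rho=1-0.13\,\eta^2$. By Theorem \ref{tt} and \eqref{proj}, for all small $\eta\ne0$ the trivariate vectors
$$(U_1,\ \rho U_2,\ \rho U_3)\quad\text{and}\quad(\eta W+\sqrt2\,U_1,\ U_2,\ U_3)$$
are ordered for $\lcx$ but not for $\cx$.
\end{remark}

\section{Concluding remarks}

We have determined, among the generators with a density and a finite mean that exist in all dimensions, when the convex order of skew-elliptical vectors can be decided by projections of bounded dimension. For the normal generator, linear combinations suffice. For every other such generator, no fixed dimension does, because each added coordinate strictly raises the amount of scale needed to offset a change of skewness. For the skew-$t$ family, Theorem \ref{tt} gives this amount to leading order.

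Several cases are not covered. We have not treated $n=k+1$, which includes the bivariate case, or generators with bounded support. For unbounded generators that are not scale mixtures, our result is limited to $k=1$. We also have no exact formula for $\rho_m$ at a fixed change of skewness.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Amiri, M., Balakrishnan, N. (2022). Hessian and increasing-Hessian orderings of scale-shape mixtures of multivariate skew-normal distributions and applications. \emph{J. Comput. Appl. Math.} 402, 113801.

Amiri, M., Izadkhah, S., Jamalizadeh, A. (2020). Linear orderings of the scale mixtures of the multivariate skew-normal distribution. \emph{J. Multivariate Anal.} 179, 104647.

Arlotto, A., Scarsini, M. (2009). Hessian orders and multinormal distributions. \emph{J. Multivariate Anal.} 100, 2324--2330.

Azzalini, A., Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. R. Stat. Soc. B} 65, 367--389.

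Branco, M. D., Dey, D. K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} 79, 99--113.

Bryc, W. (1988). Remarks on properties of probability distributions determined by conditional moments. \emph{Probab. Theory Related Fields} 78, 51--62.

Denuit, M., Dhaene, J., Goovaerts, M., Kaas, R. (2005). \emph{Actuarial Theory for Dependent Risks}. Wiley.

Fang, K.-T., Kotz, S., Ng, K. W. (1990). \emph{Symmetric Multivariate and Related Distributions}. Chapman and Hall.

Gu\'eant, O. (2026). Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404.

Houdr\'e, C., P\'erez-Abreu, V., Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 651--668.

Jourdain, B., Pag\`es, G. (2024). Convex comparison of Gaussian mixtures. arXiv:2410.07958.

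M\"uller, A. (2001). Stochastic ordering of multivariate normal distributions. \emph{Ann. Inst. Statist. Math.} 53, 567--575.

M\"uller, A., Stoyan, D. (2002). \emph{Comparison Methods for Stochastic Models and Risks}. Wiley.

Pan, X., Qiu, G., Hu, T. (2016). Stochastic orderings for elliptical random vectors. \emph{J. Multivariate Anal.} 148, 83--88.

Pinelis, I. (2025). Does the convex order between the distributions of linear functionals imply the convex order between the probability distributions over $\R^d$? arXiv:2510.04269.

Pu, T., Zhang, Y., Yin, C. (2023). Generalized location-scale mixtures of elliptical distributions: definitions and stochastic comparisons. arXiv:2103.16227.

Scarsini, M. (1998). Multivariate convex orderings, dependence, and stochastic equality. \emph{J. Appl. Probab.} 35, 93--103.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.

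Shaked, M., Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

Yin, C. (2021). Stochastic orderings of multivariate elliptical distributions. \emph{J. Appl. Probab.} 58, 551--568.

Yin, C. (2023). Hessian and increasing-Hessian orderings of multivariate skew-elliptical random vectors. arXiv:2304.09013.

\endgroup
\end{document}
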